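# Supremum-norm stability of the forwarding feedback for a coupled transport equation–ODE with a cone-bounded input nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marx, Brivadis and Astolfi stabilized in $L^2$, by forwarding, a conservative transport equation driven by a stable scalar ODE. We ask whether their feedback also controls the amplitude of the state. For every nondecreasing, globally Lipschitz input nonlinearity vanishing only at zero, we bound the $L^p$ norm of the state by a constant times its initial value, uniformly in time and in $p\in[2,\infty]$. The origin is globally asymptotically stable in $L^p$ for $2\le p<\infty$, and in the uniform norm on continuous states satisfying the boundary condition. For bounded data, the asymptotic amplitude is comparable to a jump that no control can remove. Finally, we show that for $p>2$ the constant must grow with the gain.

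## I. Introduction

Forwarding was developed for finite-dimensional cascades [1]. In [2], Marx, Brivadis and Astolfi applied it to a periodic transport equation whose boundary is driven by a scalar ODE with a nonlinear input. They proved global asymptotic stability in $L^2$. This says little about the values of the transported quantity, since a state of small energy may have a tall, narrow peak. The free transport equation creates no such peak. Can the feedback create one?

To our knowledge this question has not been addressed. The extensions of the method in [3], [4] are set in Hilbert spaces. So are the decay estimates for monotone collocated damping in [5], and the propagation of fractional Sobolev regularity in [6], where the linear loop is assumed to be exponentially stable. The $H^1$ bound of [2] gives uniform convergence for compatible $H^1$ data, by interpolation. However, it gives no Lyapunov stability in the uniform norm, and no bound for data that are merely continuous.

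An $L^p$ theory does exist for damped one-dimensional wave equations. It goes back to Haraux [7] and was developed in [8], [9] and, for boundary damping, in [10]. There the damping acts pointwise, and convex functions of the Riemann invariants provide Lyapunov functionals. The forwarding feedback instead injects a signal computed from a weighted average of the state, whatever the local value of the state may be. Moreover, the closed loop is only a rank-one perturbation of a conservative equation, so there is no exponential decay to exploit.

In this work we prove that the amplitude nevertheless stays proportional to its initial value, under the assumptions of [2] alone. The nonlinearity need not be odd, differentiable or strictly increasing, and it may be arbitrarily flat at zero. We deduce global asymptotic stability in $L^p$ for $2\le p<\infty$, and we characterize the bounded data for which the state converges uniformly. We also exhibit a peaking phenomenon, reminiscent of [11], that is invisible in the energy.

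The proof treats successive periods of the control signal as an evolution in discrete time and establishes a Lipschitz estimate for it. It borrows Campanato's iteration [12], the hole-filling idea of Widman [13], and nonlinear interpolation by truncation (see [14]).

**Notation:** The norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,1)$. For a compact interval $I$, the interval $\theta I$ has the same center and length $\theta|I|$. The interval with center $x$ and length $t$ is $I(x,t)$. We write $\langle g\rangle_I$ for the mean of $g$ on $I$, and
$$[g]_I=\big\langle|g-\langle g\rangle_I|^2\big\rangle_I^{1/2},\qquad \operatorname{osc}_Ig=\operatorname{ess\,sup}_Ig-\operatorname{ess\,inf}_Ig .$$

## II. Main Results

### A. Problem Statement

Let $a,\lambda,\mu>0$ and $\gamma\ne0$. The system of [2] is
$$
\begin{cases}
\dot z=-az+\sigma(u),\\
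w_t+\lambda w_x=0,\qquad x\in(0,1),\\
w(t,0)=w(t,1)+\gamma z(t),\\
z(0)=z_0,\quad w(0,\cdot)=w_0,
\end{cases}\tag{1}
$$
with the forwarding feedback
$$
u=\mu\langle w-Mz,M\rangle,\qquad M(x)=\frac{\gamma e^{ax/\lambda}}{1-e^{a/\lambda}}.\tag{2}
$$

**Definition 1.** A function $\sigma:\mathbb R\to\mathbb R$ is *cone-bounded* if it is nondecreasing, vanishes exactly at $0$, and is $m$-Lipschitz for some $m>0$.

We use the following result [2, Theorems 1 and 2]. If $\sigma$ is cone-bounded and $(z_0,w_0)\in\mathbb R\times L^2(0,1)$, then (1)–(2) has a unique solution, and $|z(t)|+\|w(t)\|_2\to0$ as $t\to\infty$.

### B. Amplitude Estimates and Stability Analysis

**Theorem 1 (Lyapunov stability).** *Let $\sigma$ be cone-bounded. There is $\alpha>0$, depending only on $a,\lambda,\gamma$ and $\mu m$, such that for all $p\in[2,\infty]$ and $(z_0,w_0)\in\mathbb R\times L^p(0,1)$ the solution of (1)–(2) satisfies*
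$$|z(t)|+\|w(t)\|_p\le\alpha\big(|z_0|+\|w_0\|_p\big)\qquad\forall t\ge0.\tag{3}$$

Attractivity for $p=\infty$ meets an obstruction. For bounded $w_0$, extend $v_0=w_0-Mz_0$ periodically to $\mathbb R$ and define its largest essential jump
$$\mathcal J=\lim_{R\to0}\ \sup_{|I|\le R}\operatorname{osc}_Iv_0 .$$
If $w_0\in C^0([0,1])$, then $\mathcal J=|w_0(0)-w_0(1)-\gamma z_0|$.

**Theorem 2 (Asymptotic stability).** *Let $\sigma$ be cone-bounded.*

1. *For $2\le p<\infty$, the origin of (1)–(2) is globally asymptotically stable in $\mathbb R\times L^p(0,1)$.*
2. *There is $\alpha'>0$, depending only on $a,\lambda,\gamma$ and $\mu m$, such that for all $(z_0,w_0)\in\mathbb R\times L^\infty(0,1)$,*
$$\tfrac12\mathcal J\le\liminf_{t\to\infty}\|w(t)\|_\infty\le\limsup_{t\to\infty}\|w(t)\|_\infty\le\alpha'\mathcal J.\tag{4}$$
3. *The space $\{(z,w)\in\mathbb R\times C^0([0,1]):w(0)=w(1)+\gamma z\}$ is invariant, and the origin is globally asymptotically stable in it for the uniform norm.*

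The lower bound in (4) holds for every locally bounded control for which $z(t)\to0$. Among such controls, forwarding therefore attains the least asymptotic amplitude, up to a factor independent of the data.

For every gain, $\|w-Mz\|_2$ is nonincreasing. Our last result shows that no estimate independent of the gain exists for $p>2$.

**Theorem 3 (Peaking).** *Let $\sigma(s)=ms$ and $p\in[2,\infty]$. If (3) holds for all data in $\mathbb R\times L^p(0,1)$, then*
$$\alpha\ge c\,(\mu m)^{\frac14-\frac1{2p}},$$
*where $c>0$ depends only on $a,\lambda,\gamma$.*

## III. Proofs of Theorems

### A. Preliminaries

Rescale time by $\lambda$, divide $w$ by $\gamma$, and replace $a$ by $a/\lambda$ and $\sigma$ by $\lambda^{-1}\sigma(\mu\gamma^2\,\cdot)$. This reduces the problem to $\lambda=\gamma=\mu=1$. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the new $a$ and $m$.

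Set $f=\sigma(u)$ and $v=w-Mz$. Since $M'=aM$ and $M(0)=M(1)+1$, we have $v_t+v_x=-Mf$ with periodic boundary conditions. Extending $M$ periodically,
$$v(t,x)=v_0(x-t)-\int_0^tM(x-t+s)f(s)\,ds.\tag{5}$$
Write $w(t,x)=\phi(t-x)$. Put $\nu=1/(e^a-1)$ and $\kappa=\|M\|_2^2$, so that $a\kappa=\nu+\frac12$. Differentiating $u(t)=\int_{t-1}^t\phi(s)M(t-s)\,ds-\kappa z(t)$ gives the last of the equations
$$\phi(t)-\phi(t-1)=z(t),\qquad z'+az=f,\qquad u'-au=\phi+\nu z-\kappa f.\tag{6}$$
Any two trajectories satisfy
$$\tfrac12\tfrac{d}{dt}\|v-\bar v\|_2^2=-(u-\bar u)(f-\bar f).\tag{7}$$
Formulas (5)–(7) hold for arbitrary locally bounded inputs $f,\bar f$, provided $u$ denotes $\langle v,M\rangle$.

In closed loop the right side of (7) is nonpositive. Together with the equation for $z$, this shows that the flow $\mathbb T(t)$ is $C$-Lipschitz on $\mathbb R\times L^2(0,1)$ for all $t$. Let $B=|z_0|+\|w_0\|_2$. Then $|z|+|u|+|f|\le CB$. Using (6) and $|f'|\le m|u'|$, we obtain
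$$\|\phi\|_{L^2(t,t+1)}+\|u'-\phi\|_{H^1(t,t+1)}\le CB\qquad\forall t\ge0.\tag{8}$$
Applying (7) to a solution and its time shift gives, for $h>0$,
$$\int_0^\infty\big(u(t+h)-u(t)\big)\big(f(t+h)-f(t)\big)\,dt\le CB^2.\tag{9}$$

For integers $n\ge0$ and $x\ge0$, write $u_n(x)=u(n+x)$. Define $f_n$, $\phi_n$ and, for $n\ge1$, $z_n$ in the same way. Thus $\phi_n-\phi_{n-1}=z_n$. For an interval $I\subset[0,\infty)$ with $|I|\le1$, define
$$A_n(I)=\min_{\ell\text{ constant}}\langle|u_n-\ell|\rangle_I,\qquad s_n(I)=\min_{\ell\text{ constant}}\langle|f_n-\ell|\rangle_I,$$
$$\beta_n(I)=\frac1{|I|}\min_{\ell\text{ affine}}\langle|u_n-\ell|\rangle_I,\qquad D_n(I)=\frac1{|I|^2}\iint_{I\times I}d_n,$$
where $d_n(x,y)=(u_n(x)-u_n(y))(f_n(x)-f_n(y))\ge0$.

On $I$, the function $u_n$ is within $|I|[u_n']_I$ of the affine function of slope $\langle u_n'\rangle_I$ that agrees with it at the center $x_I$. Hence, for every affine $\ell$,
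$$
\begin{gathered}
\beta_n(I)\le[u_n']_I,\qquad|u_n(x_I)-\langle u_n\rangle_I|\le|I|[u_n']_I,\\
|\langle u_n'\rangle_I-\ell'|\le4[u_n']_I+4|I|^{-1}\langle|u_n-\ell|\rangle_I .
\end{gathered}\tag{10}
$$

Let $u_*$ be a median of $u_n$ on $I$, and put $\hat u=u_n-u_*$ and $\hat f=f_n-\sigma(u_*)$. Then $A_n(I)=\langle|\hat u|\rangle_I$, $s_n(I)=\langle|\hat f|\rangle_I$, and
$$\langle\hat u\hat f\rangle_I\le D_n(I),\qquad A_n(I)\,s_n(I)\le D_n(I).\tag{11}$$
Indeed, split $I$ into two sets of equal measure, with $\hat u\ge0$ on one and $\hat u\le0$ on the other. For $x,y$ in different sets,
$$d_n(x,y)=(|\hat u(x)|+|\hat u(y)|)(|\hat f(x)|+|\hat f(y)|).$$
Integration gives the first inequality. On each set, $|\hat f|$ is a nondecreasing function of $|\hat u|$, so Chebyshev's integral inequality gives the second.

Finally, let $e(x)=e^{-a(x-x_I)}$. Let $\hat z$ solve $\hat z'+a\hat z=\hat f$ and vanish at the left end of $I$. Then, on $I$,
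$$z_n-\hat z\in\operatorname{span}\{1,e\},\qquad|\hat z|\le|I|\,s_n(I).\tag{12}$$

### B. Proof of Theorem 1

Steps 1–5 treat $w_0\in L^\infty$. Steps 1 and 2 bound the mean oscillation of $u_n'$ at every scale. A pointwise bound requires summing over all scales, and Steps 3–5 show that this sum converges.

**Step 1: A local energy inequality.** *Let $r=|I|\le\theta\le\frac14$, $0\le n_1\le n_2$, $Z\in H^1(I)$ and $\zeta=\sup_I|Z|$. With sums taken over $n_1<n\le n_2$,*
$$
\begin{aligned}
[u_{n_2}'-Z']_{\theta I}^2+\sum D_n(\theta I)\le{}&C\theta\Big(\beta_{n_2}(I)^2+\sum D_n(I)\Big)\\
&+C_\theta\Big([u_{n_1}'-Z']_I^2+\zeta\sum s_n(I)+\frac{\zeta^2}{r^2}+B^2r\Big).
\end{aligned}\tag{13}
$$
*Only $C_\theta$ depends on $\theta$.*

Let $H=\theta r$. For $0<h\le H$, write $\delta g=g(\cdot+h)-g$. Take a smooth $\chi$ with values in $[0,1]$, supported in $\frac12I$, equal to $1$ on $\frac14I$, and with $|\chi^{(j)}|\le Cr^{-j}$ for $j=1,2$. Set $\rho=\chi^3$. Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho\,dx)$, and let $Pg=g-\pi(g)e$ be the orthogonal projection onto $e^\perp$ in this space. For smooth $\psi$ supported in $\frac12I$, a change of variables gives
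$$\Big|\int\psi\,\delta g\Big|\le h\sup|\psi'|\int_I|g|.\tag{14}$$

Put
$$U_n=\delta(\phi_n-Z'+aZ),\qquad Y=\delta(u_n-Z),\qquad G=P\delta z_n=PU_n-PU_{n-1}.$$
By (6), $G'+aG=\delta f_n$ and
$$(YG)'=Y\delta f_n+G(U_n+\nu\,\delta z_n-\kappa\,\delta f_n).$$
Multiply by $\rho$ and integrate. The coefficient of $\|G\|_\rho^2$ is $\frac12+\nu-a\kappa=0$, so
$$
\begin{aligned}
\tfrac12\big(\|PU_n\|_\rho^2&-\|PU_{n-1}\|_\rho^2\big)+\int\rho\,\delta u_n\,\delta f_n\\
&=-\int\rho'\,\delta u_n\,G-\frac\kappa2\int\rho'G^2+\int\delta Z\,(\rho\,\delta f_n+\rho'G).
\end{aligned}\tag{15}
$$

Abbreviate $s=s_n(I)$ and $D=D_n(I)$. By (12), $G=P\delta\hat z$, and hence
$$G(x)=\int_x^{x+h}\hat f-\pi(\delta\hat z)e(x)+O(hrs),\qquad|\pi(\delta\hat z)|\le Chs.\tag{16}$$
The last term of (15) is thus $O(\zeta rs)$. Since $s^2\le\langle\hat f^2\rangle_I\le mD$, the term before it is $O(h^2D)$. By (11) and (14), the second and third terms of (16) contribute $O(h^2D/r)$ and $O(hrD)$ to $\int\rho'\delta u_nG$.

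To treat the first term of (16), set
$$F(x)=\int_{u_*}^{u_n(x)}(\sigma(\xi)-\sigma(u_*))\,d\xi,$$
so that $0\le F\le\hat u\hat f$. By the mean value theorem, for $y\in[x,x+h]$,
$$|\delta u_n(x)\hat f(y)-\delta F(x)|\le d_n(x,x+h)+d_n(x,y)+d_n(y,x+h).\tag{17}$$
Indeed, the left side is at most the product of the ranges of $u_n$ and $f_n$ on these three points. By monotonicity, that product is one of the three terms on the right.

The contribution of $\delta F$ is $h\int\rho'\delta F=O(h^2D/r)$, by (14) and (11). For the error, multiply the right side of (17) by $|\rho'(x)|$ and integrate in $y$, $x$ and $h\in(0,H)$. Each pair $(\xi,\xi')\in I^2$ with $0<\xi'-\xi<H$ receives a weight of at most
$$3H\max_{|x-\xi|\le H}|\rho'(x)|\le C\theta(\chi(\xi)+\theta)^2\le\tfrac12\rho(\xi)+C\theta^3 .$$
The integrated error is therefore at most
$$\tfrac12\int_0^H\!\!\int\rho\,\delta u_n\delta f_n\,dx\,dh+C\theta^3r^2D.$$

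Integrate (15) in $h$, absorb the first part of this error, and sum over $n$. Since $r\le\theta$, we get
$$
\begin{aligned}
\int_0^H\Big(\|PU_{n_2}\|_\rho^2+\sum\int\rho\,\delta u_n\delta f_n\Big)dh\le{}&\int_0^H\|PU_{n_1}\|_\rho^2\,dh\\
&+C\theta^3r^2\sum D_n(I)+CHr\zeta\sum s_n(I).
\end{aligned}\tag{18}
$$

Let $g_n=u_n'-Z'$. By (8), $U_n=\delta g_n+O(B\sqrt r+\zeta)$. Hence
$$\|PU_{n_1}\|_\rho^2\le Cr\big([g_{n_1}]_I^2+B^2r+\zeta^2\big).$$
For affine $\ell$ we have $\delta g_n=\delta(u_n-\ell-Z)'$. An integration by parts and (14) then give $|\pi(\delta g_n)|\le C\theta(\beta_n(I)+\zeta/r)$. Hence
$$\|\delta g_{n_2}\|_\rho^2\le C\|PU_{n_2}\|_\rho^2+Cr\big(\theta^2\beta_{n_2}(I)^2+\zeta^2/r^2+B^2r\big).$$
Finally, since $\rho=1$ on $\theta I$,
$$\int_0^H\|\delta g\|_\rho^2\,dh\ge H^2[g]_{\theta I}^2,\qquad\int_0^H\!\!\int\rho\,\delta u_n\delta f_n\,dx\,dh\ge\tfrac12H^2D_n(\theta I).$$
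Dividing (18) by $H^2$ proves (13).

**Step 2: Bounded mean oscillation.** Set
$$E(I)=\sup_{n\ge0}[u_n']_I^2+\sum_{n\ge1}D_n(I),\qquad\omega(R)=\sup_{I\subset[0,3],\ |I|\le R}\operatorname{osc}_I\phi.$$
By (8) and (9), $E(I)\le CB^2/|I|$. Apply (13) with $Z=0$, $n_1=0$ and a sufficiently small fixed $\theta=\theta_1$. For $I\subset[0,3]$ with $|I|\le R\le\theta_1$, this gives
$$E(\theta_1I)\le\tfrac12E(I)+C\big(\omega(R)^2+B^2R\big).$$
Choose $k$ with $2^{-k}\le R^2$ and put $R_1=\theta_1^kR$, which does not depend on the data. By iteration, there is a constant $C_1\ge1$ such that
$$E(I)\le\Omega^2,\qquad\Omega:=C_1\big(\omega(R)+B\sqrt R\big),$$
whenever $|I|\le R_1$ and $x_I\in[\frac12,\frac52]$.

Fix $x_0\in[1,2]$ and let $I_0=I(x_0,R_1)$. Dividing a nonzero solution by $\Omega$ replaces $\sigma$ by $\Omega^{-1}\sigma(\Omega\,\cdot)$, which has the same Lipschitz constant. In Steps 3–5 we may therefore assume that
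$$E(I)\le1\quad\forall I\subset I_0,\qquad B^2|I_0|\le1,\qquad\operatorname{osc}_{I_0}\phi\le1.\tag{19}$$

**Step 3: Flatness persists.** *There is a constant $\Theta\in(0,\frac14]$ such that, for every interval $J\subset I_0$ and all integers $k,n_0\ge0$,*
$$A_{n_0}(J)\le\Theta^{4k}|J|\quad\Longrightarrow\quad\beta_n(\Theta^kJ)\le2^{-k}\quad\forall n\ge n_0.\tag{20}$$

Put $J_i=\Theta^iJ$ and $r_i=\Theta^{2k-i}|J|$. We prove by induction on $i\in\{0,\dots,k\}$ that, for all intervals $I\subset J_i$ with $|I|\ge r_i$ and all $n_0\le n'\le n_2$:

- **(a)** $\beta_{n_2}(I)\le2^{-i}$;
- **(b)** if $A_n(I)>2^{-i}r_i$ for all $n\in(n',n_2]$, then $\sum_{n'<n\le n_2}D_n(I)\le4^{-i}$.

The case $i=0$ follows from (19) and (10). Property (a) for $i=k$ gives (20).

In the induction step we choose $\theta$ small, then an integer $K$ large, then $\Theta$ small. The constants $C$ in this step do not depend on these choices. Assume (a) and (b) up to rank $i<k$. Fix $n_2\geq n_0$ and $I\subset J_{i+1}$ with $|I|\ge r_{i+1}$. Write
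$$\varepsilon=2^{-i},\qquad L=K^2,\qquad I^*=\theta^{-1}I,\qquad r=|I^*|.$$
For small $\Theta$ we have $2I^*\subset J_i$, $r\le\theta$, and $B^2r\le\Theta^{i+1}/\theta\le\varepsilon^2/K$.

We first choose a starting time. Observe that
$$A_{n_0}(2I^*)\le A_{n_0}(J)|J|/r_0\le r_0\le\varepsilon r_i.$$
For $0\le l\le L$, let $n(l)$ be the last $n\in[n_0,n_2]$ with $A_n(2I^*)\le\varepsilon r_iL^l$. It is nondecreasing in $l$, and (b) gives
$$\sum_{n(0)<n\le n_2}D_n(2I^*)\le\varepsilon^2.$$
For some $l<L$, the part of this sum over $(n(l),n(l+1)]$ is at most $\varepsilon^2/L$. Set $n_1=n(l)$ and $b=\varepsilon r_iL^l$. Use (11) separately on $(n_1,n(l+1)]$ and on $(n(l+1),n_2]$, where $A_n(2I^*)$ exceeds $b$ and $Lb$ respectively. This yields
$$A_{n_1}(2I^*)\le b,\qquad b\sum_{n_1<n\le n_2}s_n(2I^*)\le\frac{2\varepsilon^2}{K^2}.\tag{21}$$

We next choose $Z$. Let $\eta$ be a smooth even function of integral one, supported in $[-\frac12,\frac12]$, and let $\eta_t=t^{-1}\eta(\cdot/t)$. Put $t_0=Kb/\varepsilon$. For small $\Theta$, $r_i\le t_0\le|I|/K$. On $I^*$ define, for $t\le r$,
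$$Z=u_{n_1}-\eta_{t_0}*u_{n_1},\qquad\Delta_t=(\eta_{t/2}-\eta_t)*u_{n_1}.$$
The kernel of $\Delta_t$ annihilates affine functions. Property (a) at ranks up to $i$, (19) and $\Theta\le\frac14$ therefore give
$$t^{-1}|\Delta_t(x)|+|\Delta_t'(x)|\le C\beta_{n_1}(I(x,t))\le C\varepsilon\max\big(1,\sqrt{r_i/t}\big).$$
Summing over $t=2^{-j}t_0$, $j\ge0$, we obtain
$$\zeta=\sup_{I^*}|Z|\le C\varepsilon t_0=CKb\le C\varepsilon|I|/K.\tag{22}$$
For $t=2^jt_0\le r$ with $j\ge1$, we have $|\Delta_t'|\le C\varepsilon$ and, by (21), $\langle|\Delta_t'|\rangle_{I^*}\le Cb/t$. Thus $\langle|\Delta_t'|^2\rangle_{I^*}\le C2^{-j}\varepsilon^2/K$. At the largest such $t$, we also have $|(\eta_t*u_{n_1})'|\le Cb/r\le C\varepsilon/K$. Summing these bounds gives
$$[u_{n_1}'-Z']_{I^*}^2\le C\varepsilon^2/K.$$

Now apply (13) on $I^*$. We have $\beta_{n_2}(I^*)\le\varepsilon$, $D_n(I^*)\le4D_n(2I^*)$ and $s_n(I^*)\le2s_n(2I^*)$. Therefore
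$$[u_{n_2}'-Z']_I^2+\sum_{n_1<n\le n_2}D_n(I)\le\Big(C\theta+\frac{C_\theta}K\Big)\varepsilon^2\le\frac{\varepsilon^2}{16}\tag{23}$$
for suitable $\theta$ and $K$. By (22), $\beta_{n_2}(I)\le\varepsilon/4+\zeta/|I|\le\varepsilon/2$ for large $K$. This is (a) at rank $i+1$.

For small $\Theta$ we also have $A_{n_1}(I)\le2b/\theta\le\varepsilon r_{i+1}/2$. Any $n'$ satisfying the hypothesis of (b) at rank $i+1$ must thus have $n'\ge n_1$. Then (23) proves (b), which completes the induction.

**Step 4: A concentrated input forces flatness.** Fix $N\ge1$ and set
$$S(I)=|I|\sum_{n=1}^Ns_n(I),\qquad\mathcal A(I)=\frac1{|I|}\min_{1\le n\le N}A_n(I).$$
The quantity $S$ is nondecreasing under inclusion. By (11) and (19),
$$\mathcal A(I)\,S(I)\le1\qquad\forall I\subset I_0.\tag{24}$$

*There are constants $K_0,C_2\ge1$ with the following property. Let $I^-\subset I\subset I^+\subset I_0$ be centered at $x_0$, with $|I^-|=\tau|I|$ and $|I|=\tau|I^+|$. Then*
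$$S(I^-)\ge K_0\ \text{ and }\ S(I^+)\le\tfrac{13}{12}S(I^-)\quad\Longrightarrow\quad\mathcal A(I)\le C_2\sqrt\tau.\tag{25}$$

By (24), it suffices to treat $\tau$ below a small constant, at most $\frac16$. Put $r=|I|$ and suppose that $A_n(I)>C_2\sqrt\tau\,r$ for $1\le n\le N$. Let $\hat f_n$ be $f_n$ minus a median of $f_n$ on $I^+$, and set
$$q_n^-=\int_{I^-}|\hat f_n|,\qquad q_n^+=\int_{I^+\setminus I^-}|\hat f_n|.$$
Then $\sum_{n=1}^N q_n^-\ge S(I^-)$ and $\sum_{n=1}^N q_n^+\le S(I^-)/12$.

Define
$$\Psi(x)=\Big(1-\frac{2|x-x_0|}r\Big)_+^2-\tau\Big(1-\frac{2\tau|x-x_0|}r\Big)_+^2,\qquad Q_n=\int(\Psi'-a\Psi)\phi_n.$$
We have $\int\Psi=0$, $|\Psi|\le1$, $\|\Psi\|_{L^2}\le2\sqrt r$, and $\Psi\ge1-3\tau$ on $I^-$. By (6),
$$Q_n-Q_{n-1}=-\int\Psi\hat f_n.\tag{26}$$
By (8), $Q_n=\int\Psi'u_n'+O(B\sqrt r)$, and $B\sqrt r\le\sqrt\tau$ by (19). Integrating by parts and using (10) on $I^+$, we find
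$$Q_n=\frac8r\big(u_n(x_0)-\langle u_n\rangle_I\big)+O(\sqrt\tau).\tag{27}$$
In particular $|Q_0|\le C$.

We claim that, for $1\le n\le N$,
$$\int_{I^-}(\hat f_n)_+>q_n^+\quad\Longrightarrow\quad Q_n>0.\tag{28}$$
Let $x_1$ maximize $u_n$ on $I^-$, and let $\mathcal O=\{x\in I:u_n(x)>u_n(x_1)\}$. Monotonicity and the hypothesis of (28) give $\hat f_n(x_1)>0$ and
$$|\mathcal O|\,\hat f_n(x_1)\le q_n^+<|I^-|\,\hat f_n(x_1).$$
Thus $|\mathcal O|\le\tau r$. By (10), $\langle|u_n'|^2\rangle_I^{1/2}\le C(1+A_n(I)/r)$. Hence, on $I$,
$$u_n\le u_n(x_0)+\int_{\mathcal O\cup I^-}|u_n'|\le u_n(x_0)+C\sqrt\tau\,(r+A_n(I)).$$
Use this last constant as a competitor in the definition of $A_n(I)$. It gives
$$u_n(x_0)-\langle u_n\rangle_I\ge A_n(I)-C\sqrt\tau\,(r+A_n(I)).$$
With (27), this proves (28) for small $\tau$ and large $C_2$. Symmetrically, $\int_{I^-}(-\hat f_n)_+>q_n^+$ implies $Q_n<0$.

Let $\epsilon_n=1$ if $Q_n>0$, and $\epsilon_n=-1$ otherwise. The two implications give $\epsilon_n\int_{I^-}\hat f_n\ge q_n^--2q_n^+$. By (26),
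$$|Q_n|-|Q_{n-1}|\le\epsilon_n(Q_n-Q_{n-1})\le-(1-3\tau)q_n^-+3q_n^+.$$
Summing over $n$ yields $S(I^-)\le4|Q_0|\le C$. This is impossible for large $K_0$, so (25) holds.

**Step 5: Summation over scales.** Let $I_j=\Theta^jI_0$. For our fixed $N$, the sequence $S(I_j)$ is nonincreasing and tends to zero. Let $j_*$ be the first index with $S(I_{j_*})<K_0$. Partition the indices $j<j_*$ into the blocks
$$\mathcal B_l=\Big\{j:\ K_0\big(\tfrac{13}{12}\big)^l\le S(I_j)<K_0\big(\tfrac{13}{12}\big)^{l+1}\Big\},\qquad l\ge0.$$
Each block consists of consecutive integers.

Let $j\in\mathcal B_l$ be at distance $d$ from the nearer end of its block, and let $0\le k\le j$. By (24), $\mathcal A(I_{j-k})\le(12/13)^l$. If also $k\le d$, then (25) with $\tau=\Theta^{d-k}$ gives $\mathcal A(I_{j-k})\le C_2\Theta^{(d-k)/2}$. Consequently,
$$\mathcal A(I_{j-k})\le\Theta^{4k}\qquad\text{for }0\le k\le\min\{j,\ c(l+d)-C\}.$$
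Apply (20) with $J=I_{j-k}$ and the largest such $k$. If there is none, use $\beta_N(I_j)\le1$. In both cases
$$\beta_N(I_j)\le2^{-j}+C2^{-c(l+d)}.$$
Each pair $(l,d)$ occurs for at most two indices $j$. Therefore
$$\sum_{j<j_*}\beta_N(I_j)\le C.$$

Let $\ell_j$ be a best affine approximation of $u_N$ in $L^1(I_j)$. Then $|\ell_{j+1}'-\ell_j'|\le C\beta_N(I_j)$, and $|\ell_j'-\langle u_N'\rangle_{I_j}|\le C$ by (10). Also $\operatorname{osc}_{I_0}(u_N'-\phi_N)\le C$, by (8) and (19). It follows that
$$|\langle\phi_N\rangle_{I_{j_*}}-\langle\phi_N\rangle_{I_0}|\le C.\tag{29}$$

On $I=I_{j_*}$, summing (12) over $n$ shows that $\phi_N-\phi$ is uniformly within $K_0$ of a function $g\in\operatorname{span}\{1,e\}$. Since $[\phi_N-\phi]_I\le C$, we get $\operatorname{osc}_Ig\le C[g]_I\le C$. By (19), $\operatorname{osc}_I\phi_N\le C$. If $x_0$ is a Lebesgue point of $\phi_N$, then (29) gives $|\phi_N(x_0)-\langle\phi_N\rangle_{I_0}|\le C$.

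Undoing the normalization, we have proved that for all $N\ge1$ and $0<R\le\theta_1$,
$$\|\phi\|_{L^\infty(N+1,N+2)}\le C\big(\omega(R)+B\sqrt R\big)+R_1^{-1/2}\|\phi\|_{L^2(N,N+3)}.\tag{30}$$
By (6), $\|\phi\|_{L^\infty(-1,3)}\le\|w_0\|_\infty+CB$. Taking $R=\theta_1$ in (30) and using (8) proves (3) for $p=\infty$.

**Step 6: Finite exponents.** Regard $\xi=(z_0,w_0)$ as a function on the union of $(0,1)$ and an atom of mass one. Let $C_3$ bound both the $L^2$ Lipschitz constant of $\mathbb T(t)$ and the constant in its $L^\infty$ estimate. Put $g_t=|\mathbb T(t)\xi|/C_3$. Comparing $\xi$ with its truncation at height $l>0$ gives
$$\int(g_t-l)_+^2\le\int(|\xi|-l)_+^2.\tag{31}$$
For $2<p<\infty$, multiply by $l^{p-3}$ and integrate over $l>0$. The same constant appears on both sides, so $\int g_t^p\le\int|\xi|^p$. The case $p=2$ follows from the Lipschitz bound. ∎

### C. Proof of Theorem 2

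Stability is given by Theorem 1, so we study attractivity. The case $p=2$ is in [2]. For $2<p<\infty$, integrate (31) against $l^{p-3}$ over $l>l_0$ only. This gives
$$\int_{\{g_t>2l_0\}}g_t^p\le C_p\int_{\{|\xi|>l_0\}}|\xi|^p,$$
with $C_p$ depending only on $p$. Thus $(g_t^p)_{t\ge0}$ is uniformly integrable. Since $g_t\to0$ in $L^2$, Vitali's theorem proves item 1.

The integral in (5) is continuous and periodic in $x$. So $v(t)$ has the same largest essential jump as $v_0$, and $\|v(t)\|_\infty\ge\mathcal J/2$. As $z(t)\to0$, the lower bound in (4) follows. This argument applies to any locally bounded input for which $z(t)\to0$.

Formula (5) also shows that $s\mapsto\phi(s)-v_0(-s)$ has a continuous representative on each interval $(t-1,t)$, hence on $(-1,\infty)$. Therefore $\omega(R)\to\mathcal J$ as $R\to0$. Let $N\to\infty$ in (30), using the convergence in $L^2$, and then let $R\to0$. This proves the upper bound in (4).

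A state belongs to the space of item 3 exactly when the periodic extension of $w-Mz$ is continuous. This property is preserved by (5) and implies $\mathcal J=0$. Item 3 follows. ∎

### D. Proof of Theorem 3

In this proof, constants depend only on $a$. We construct a focusing open-loop trajectory with $\bar u\equiv0$, and show that the high-gain loop follows it.

For $\phi(t)=e^{i\omega t}$, define $z$ and $f$ by the first two equations in (6). The right side of the third equation is then
$$-i\Big(\tfrac12\cot\tfrac\omega2+\kappa\omega\Big)z.$$
It vanishes at a frequency $\omega_k\in(2\pi k-\pi,2\pi k)$ for each $k\ge1$, and
$$\omega_k=2\pi k-2\arctan\frac1{2\kappa\omega_k}=2\pi k-\frac1{2\pi\kappa k}+O(k^{-3}).$$
For a large integer $K$, let $T=K^2$ and
$$\bar\phi(t)=\sum_{k=K+1}^{2K}\cos\big(\omega_k(t-T)\big).$$
Let $\bar z,\bar f,\bar w,\bar v,\bar u$ be the associated quantities. The function $\bar u$ is bounded and solves $\bar u'=a\bar u$, so $\bar u\equiv0$. Since $|1-e^{-i\omega_k}|\le C/k$, we have $|\bar z|\le C$. Moreover, $\bar f$ is a sum of $K$ sinusoids with bounded amplitudes and with frequencies separated by at least $\pi$. Hence $\int_0^T\bar f^2\le CK^3$.

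For $x\in[0,1]$,
$$\omega_k(x+T)=2\pi kx-\frac{K^2}{2\pi\kappa k}+O(1/K)\pmod{2\pi}.$$
We use van der Corput's estimate [15, Theorem 2.2]: if $\Lambda\le|\psi''|\le8\Lambda$ on $[K,2K]$, then
$$\Big|\sum_{K<k\le2K}e^{i\psi(k)}\Big|\le C\big(K\Lambda^{1/2}+\Lambda^{-1/2}\big).$$
Here $\Lambda$ is of order $1/K$, and we obtain
$$|\bar z(0)|+\|\bar w(0)\|_\infty\le C\sqrt K.\tag{32}$$
On the other hand, $\bar w(T,\cdot)\ge K/2$ on $J=[0,\frac1{12K}]$. Thus $\|\bar v(T)\|_{L^2(J)}\ge c\sqrt K$ for large $K$.

Let $(z,w)$ be the closed-loop solution with the same initial state. By (7),
$$\tfrac12\tfrac d{dt}\|v-\bar v\|_2^2=-mu^2+u\bar f\le\frac{\bar f^2}{4m},$$
so $\|v(T)-\bar v(T)\|_2^2\le CK^3/m$. For large $m$, take $K=\lfloor c_1\sqrt m\rfloor$ with a small constant $c_1$. Then $\|v(T)\|_{L^2(J)}\ge c\sqrt K$, and Hölder's inequality on $J$ gives
$$|z(T)|+\|w(T)\|_p\ge c\|v(T)\|_p\ge cK^{1-1/p}.$$
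Comparing with (32), we get $\alpha\ge cK^{1/2-1/p}\ge c\,m^{1/4-1/(2p)}$. For bounded $m$, the claim follows from $\alpha\ge1$. In the original variables, $m$ is replaced by $\mu m\gamma^2/\lambda$. ∎

## IV. Conclusion

For every cone-bounded nonlinearity, the feedback of [2] keeps the amplitude of the state within a constant factor of its initial value. A bounded state converges uniformly to zero exactly when the periodic extension of $w_0-Mz_0$ has no essential jump. Raising the gain has a cost in amplitude that the energy does not reveal.

Three questions remain open. The range $1\le p<2$ is not covered, since our estimates start from the $L^2$ contraction. Theorem 3 is only a lower bound, and we do not know the optimal growth of $\alpha$ with $\mu m$. Finally, (11), (17) and (28) use the order of the real line, so the vector-valued inputs of [3] would require a different argument.
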